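# Characterizing Label-Supervised Causal Representations via the Compatibility of Their Two Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-supervised causal VAEs describe their latent variables twice: by a causal flow that does not see the labels, and by a prior conditioned on them. In this work, we ask when both descriptions can be true. For ICM-VAE, we prove that they agree only if the labels are jointly Gaussian, whatever the graph, networks and decoder. When the labels enter with constant gains, changing the flow's base distribution does not restore nonlinearity. The reason is of independent interest: a finite-variance location-scale model that holds for data containing Gaussian measurement error must be linear and homoscedastic. For Gaussian labels, we characterize by two forbidden induced subgraphs the graphs on which agreement can always be reached. Agreement then identifies parameters that the conditional likelihood cannot see, under a necessary and sufficient rank condition. With constant gains on a tree directed toward a sink, it forces every other latent variable to be the Kalman filter of its label.

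## 1 Introduction

Causal representation learning seeks latent variables that explain high-dimensional observations and obey a causal model. One practical source of supervision is a label for each variable. ICM-VAE [Komanduri et al., 2024] uses such labels through two components on the same graph. A *structural causal flow* generates the latent variables from independent noise. A *causal disentanglement prior* generates each of them from its parents and its own label. Both are nonlinear, and the training objective asks both to explain the same data.

These demands can conflict, because the labels are themselves causally related. Consider a pendulum whose angle affects the length and position of its shadow. If the latent angle is a noisy reading of the angle label, then conditioning on it leaves the two shadow variables dependent. The flow says that they are independent.

Sometimes the conflict can be repaired. Take the labels $u_1=\eta_1$, $u_2=u_1+\eta_2$, $u_3=u_2+\eta_3$ and readings $w_i=u_i+\nu_i$, with independent standard Gaussian noises. The readings do not form a Markov chain, but $(w_1,\ w_2+w_1/3,\ w_3)$ does, and the prior can express this change. We ask for which labels and graphs such a repair exists, and which representation it selects.

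**Related Work.** Objectives with two priors also appear in CausalVAE [Yang et al., 2021], and the flow is that of Khemakhem et al. [2021]. Identifiability theory for auxiliary variables and environments studies the conditional laws $p(x\mid u)$ [Khemakhem et al., 2020; Liang et al., 2023; Jin and Syrgkanis, 2023; Ng et al., 2026; Yi et al., 2026]. In the example above, these laws say nothing about the coefficient $1/3$. To our knowledge, the constraint imposed by the second prior has not been characterized.

The closest results concern measurement error. Lindley [1947] studied when a linear relation remains a linear regression after errors are added. Zhang et al. [2017] studied how such errors disrupt causal discovery in linear models. Our Theorems 1 and 2 assume nothing about the error-free law. Their use of entire functions follows Cramér [1936] and Kagan et al. [1973]. An autoregression of order $p$ plus white noise is known to be ARMA$(p,p)$ [Granger and Morris, 1976]. Theorem 3(a) finds all the graphs to which this fact extends. Its proof uses innovations [Kalman, 1960] and elimination trees [Liu, 1990].

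**Contributions.** (1) We define compatibility of the two priors and prove that it forces Gaussian labels. (2) We prove that Gaussian measurement error excludes every nonlinear or heteroscedastic location-scale model with finite-variance noise. (3) We characterize the graphs on which compatibility can always be achieved (Table 1). (4) We determine which parameters compatibility identifies, and compute the resulting representation on trees.

| Gains | Base of the flow | Compatibility requires | Every Gaussian dataset can be fitted iff there is no induced |
|---|---|---|---|
| Arbitrary | Gaussian | Gaussian labels | fork or chain |
| Constant | Gaussian | Gaussian labels | fork or paw |
| Constant | Any, finite variance | a linear model for the readings | fork or paw |

*Table 1: When the two priors can agree. The terms are defined in Sections 2 and 3.*

## 2 Preliminaries

### 2.1 Graphs and Labels

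Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, numbered in topological order. We write $\mathrm{pa}_i$, $\mathrm{ch}_i$ and $\mathrm{an}_i$ for the parents, children and proper ancestors of $i$. A bar adds $i$ itself to the set. Three induced subgraphs will matter:

- the **fork** $j\leftarrow p\to k$;
- the **chain** $j\to c\to k$;
- the **paw**, with edges $j\to c$, $\ p\to c$, $\ p\to k$, $\ c\to k$.

"Induced" means that $G$ has no further edges among these vertices.

The labels $u\in\mathbb R^n$ have law $\mu$. They are *Gaussian on $G$* if

$$u_i=\sum_{j\in\mathrm{pa}_i}A_{ij}u_j+\eta_i, \tag{1}$$

where the $\eta_i$ are independent centered Gaussians of positive variance. Edge weights may vanish, and $A_{ij}=0$ for non-edges.

### 2.2 Generative Model

The structural causal flow is

$$z_i=e^{a_i(z_{\mathrm{pa}_i})}\epsilon_i+b_i(z_{\mathrm{pa}_i}),\qquad \epsilon\sim\mathcal N(0,I). \tag{2}$$

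We denote its law by $p_F$.

The conditional prior of Komanduri et al. [2024, Eqs. 11–13 and Section 6] is Gaussian with a fixed variance and a parameter that is affine in $u_i$. We take this parameter as the mean. After rescaling $z_i$ so that the variance is one, the prior $p(z\mid u)$ is

$$z_i=\gamma_i(z_{\mathrm{pa}_i})\,u_i+d_i(z_{\mathrm{pa}_i})+\nu_i,\qquad \nu\sim\mathcal N(0,I), \tag{3}$$

with $\nu$ independent of $u$. We call $\gamma_i>0$ the **gain**, $d_i$ the **offset**, and $w_i=z_i-d_i(z_{\mathrm{pa}_i})$ the **reading**. The map $z\mapsto w$ is a triangular homeomorphism. If the gains are constant, then $w=\Gamma u+\nu$ with $\Gamma=\mathrm{diag}(\gamma_i)$.

The functions $a_i,b_i,\gamma_i,d_i$ are locally Lipschitz, which covers ReLU and smooth networks. Observations are $x=g(z)+\xi$. The decoder $g$ is any continuous injective map, and $\xi$ is independent Gaussian noise with a fixed law, possibly zero.

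## 3 Compatibility of the Two Priors

Since (2) is a bijection from $\epsilon$ to $z$, a KL divergence to the law of $\epsilon$ is also a KL divergence to $p_F$. At $\beta=1$, the ICM-VAE objective [Komanduri et al., 2024, Eq. 14] is therefore a sum of two evidence lower bounds, one for $\log p_F(x)$ and one for $\log p(x\mid u)$. For data with law $P$, no encoder can remove the loss

$$\Delta=\mathrm{KL}\big(P(x)\,\|\,p_F(x)\big)+\mathbb E_{u\sim\mu}\,\mathrm{KL}\big(P(x\mid u)\,\|\,p(x\mid u)\big).$$

**Definition 1 (Exact Fit).** A flow, a prior and a decoder form an *exact fit* if $\Delta=0$.

**Definition 2 (Compatibility).** A flow and a prior are *compatible* for $\mu$ if $p_F=\bar p$, where $\bar p(z)=\int p(z\mid u)\,\mu(du)$.

Convolution with $\xi$ and pushforward by $g$ are injective on probability laws. Hence a model is an exact fit if and only if it matches $P(x\mid u)$ and its two priors are compatible.

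A **Gaussian dataset on $G$** is a law of $(x,u)$ generated by labels (1), a prior (3) and a decoder. Its conditional law can be matched by construction, so only compatibility is in question. The next lemma describes the freedom available to achieve it.

**Lemma 1.** *All models that match the conditional law of a Gaussian dataset have almost surely the same gains and readings, as functions of the noiseless observation. If the gains are constant, every choice of offsets matches the conditional law with a suitable decoder.*

In particular, with constant gains, $p(x\mid u)$ alone cannot identify $z$ elementwise once $G$ has an edge. The proof is in Appendix A.1.

## 4 Compatibility Analysis

### 4.1 Label Distributions

One might expect the nonlinear networks in (2) and (3) to accommodate nonlinear relations among the labels. They never do so exactly.

**Theorem 1 (Compatibility Forces Gaussian Labels).** *Let $G$ be any DAG and $\mu$ any probability law on $\mathbb R^n$.*

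*(a) If some flow and prior are compatible for $\mu$, then $\mu$ is Gaussian, possibly degenerate.*

*(b) Suppose $\mu$ is not Gaussian, and let $K\subset(0,\infty)$ be compact. There is $\delta>0$ such that $\mathrm{TV}(p_F,\bar p)\ge\delta$ for every flow and every prior whose gains take values in $K$. If $\xi=0$, all these models have $\Delta\ge\delta^2$ on every dataset with label law $\mu$.*

The proof is in Appendix A.2.

### 4.2 Other Base Distributions

A natural response is to give $\epsilon$ a non-Gaussian law. The next theorem limits what this can achieve. Its statement does not involve VAEs.

**Theorem 2 (Measurement Error Excludes Nonlinear Location-Scale Models).** *Let $X\in\mathbb R^q$ and $Y\in\mathbb R$. Assume that:*

1. *$(X,Y)=V+\nu$, where $V$ is any random vector and $\nu$ is an independent nondegenerate Gaussian vector.*
2. *$Y=m(X)+s(X)N$, where $m$ and $s>0$ are measurable, and $N$ is independent of $X$ with finite variance.*

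*Then, almost everywhere, $s$ is constant and $m$ is affine.*

The conclusion holds however small the measurement error is. It covers additive noise models, which have $s=1$.

**Corollary 1.** *Let the $\epsilon_i$ in (2) be independent with arbitrary finite-variance laws, and let the gains be constant. Compatibility forces $w$ to follow a linear structural model with independent noises. If the labels are bounded, it forces them to be mutually independent.*

The proofs are in Appendix A.3.

Nonlinear examples do exist if the base is non-Gaussian and the gains vary as well. Let $(u_1,\log u_2)$ be a correlated Gaussian pair and $z_1=u_1+\nu_1$. Then $u_2=e^{\rho z_1}N$ for a constant $\rho$ and a log-normal $N$ independent of $z_1$. The gain $\gamma_2=e^{-\rho z_1}$ gives $z_2=N+\nu_2$, which is a flow with that base.

### 4.3 Causal Graphs

For Gaussian labels, the remaining obstruction lies in the graph.

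**Theorem 3 (Graphs That Admit Exact Fits).** *Let $G$ be a DAG.*

*(a) Every Gaussian dataset on $G$ with constant gains has an exact fit if and only if $G$ has no induced fork and no induced paw.*

*(b) Every Gaussian dataset on $G$ has an exact fit if and only if $G$ has no induced fork and no induced chain.*

*(c) Suppose two vertices have a common parent and are joined by no directed path. Then for almost all edge weights, label noise variances and constant gains, there is no exact fit.*

The class in (a) includes complete DAGs, trees directed toward a sink, and the band graphs of autoregressions. The negative statements use only the Markov property of the flow, so they hold for any more expressive flow on $G$.

For graphs that fail (a) but are not covered by (c), the bad parameters may form a null set. Lemma 4 decides each constant-gain instance by a linear system. That lemma and the proof are in Appendix A.4.

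## 5 Identifiability Analysis

With constant gains, the conditional likelihood leaves the offsets free. Compatibility can determine them. Let $A^{(j)}$ be the submatrix of $A$ with columns in $\mathrm{ch}_j$ and rows outside $\overline{\mathrm{ch}}_j$.

**Theorem 4 (Identifiability from Compatibility).** *Consider a Gaussian dataset on $G$, and assume that:*

1. *The gains are constant.*
2. *$G$ has no induced fork and no induced paw.*

*Then the following hold.*

*(a) The vector $\partial d/\partial z_j$ is the same constant in all exact fits if and only if $A^{(j)}$ has linearly independent columns.*

*(b) If this holds for every $j\in\mathrm{an}_i$, then all exact fits have the same $z_i$ up to an additive constant.*

*(c) Suppose every vertex has at most one child and all edge weights are nonzero. Put $v_i=\mathrm{Var}(u_i\mid w_{\mathrm{an}_i})$ and $\kappa_i=\gamma_iv_i/(1+\gamma_i^2v_i)$. In every exact fit, each non-sink $i$ satisfies, up to additive constants,*

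$$z_i=\frac1{\kappa_i}\,\mathbb E[u_i\mid w_{\overline{\mathrm{an}}_i}]=w_i+\sum_{j\in\mathrm{pa}_i}\frac{A_{ij}\kappa_j}{\gamma_iv_i}\,z_j. \tag{4}$$

The competing fits may have arbitrary nonlinear networks and decoders. The proof is in Appendix A.5.

Equation (4) is the Kalman filter, and it mixes in the reading of every ancestor. This happens even if the data were generated by the disentangled variables $w_i=\gamma_iu_i+\nu_i$. However, the coefficient of $z_j$ has absolute value at most $|A_{ij}|/(\gamma_i\gamma_j\mathrm{Var}\,\eta_i)$. At high gains, compatibility therefore yields approximate disentanglement of the non-sink variables, which the conditional likelihood alone does not.

## 6 Consequences for the Benchmarks

**Labels.** The Pendulum and CausalCircuit labels of Komanduri et al. [2024] are bounded and dependent. By Theorem 1, no flow and prior are compatible for them. With constant gains, Corollary 1 shows that no finite-variance base helps.

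**Graphs.** Even with Gaussian labels, both graphs fall under Theorem 3(c). The relevant pairs are the two shadow variables, and the blue and green lights. The Flow graph is a tree directed toward a sink. Under the assumptions of Theorem 4(c), the latent ball size, hole position and water height are identified.

**Scope.** These are population results for scalar latent variables. We do not analyze the variational gap or the four-dimensional blocks used in the original experiments. The constant $\delta$ is not explicit, and we do not claim that it is large at the low noise levels used there.

## 7 Conclusion

We asked when the two priors of ICM-VAE can describe the same latent variables. They can do so only for Gaussian labels, and for all Gaussian datasets only on graphs that avoid two small patterns. The same constraint supplies identifying information, and on trees it selects the Kalman filter. An explicit gap in Theorem 1(b) and a graphical criterion for generic parameters remain open.

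# Appendices

## A Theory

We write $\phi$ for the standard Gaussian density and $\zeta=r+\mathrm i\tau$ for a complex argument.

### A.1 Proof of Lemma 1

Both models are weakly continuous in $u$ and $\mu$ has full support, so their conditional laws agree for every $u$. Dividing characteristic functions removes $\xi$. The likelihood ratio of the noiseless observation $g(z)$, between labels $u$ and $0$, is

$$\exp\sum_i\big(\gamma_iw_iu_i-\tfrac12\gamma_i^2u_i^2\big). \tag{5}$$

Taking $u$ to be plus and minus the $i$th unit vector determines $\gamma_i$ and $w_i$ almost surely.

With constant gains, the law of $w$ given $u$ does not involve the offsets. New offsets give a new homeomorphism $\hat w$, and the decoder $g\circ w^{-1}\circ\hat w$ reproduces the conditional law. ∎

### A.2 Restatement and Proof of Theorem 1

**Lemma 2.** *Let $U\in\mathbb R^q$ and $H\in\mathbb C$ be random, with $\mathbb E[|H|\phi(r-U)]<\infty$ for almost every $r\in\mathbb R^q$. Then $\zeta\mapsto\mathbb E[H\phi(\zeta-U)]$ is entire, and*

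$$\big|\mathbb E[H\phi(\zeta-U)]\big|\le e^{|\tau|^2/2}\,\mathbb E[|H|\phi(r-U)]. \tag{6}$$

*Proof.* We have $|\phi(\zeta-U)|=e^{|\tau|^2/2}\phi(r-U)$ and $\phi(r-U)=\phi(U)e^{r\cdot U-|r|^2/2}$. Any bounded set of values of $r$ lies in a simplex at whose vertices the expectation is finite. Convexity of $e^{r\cdot U}$ then gives a locally uniform integrable bound on the holomorphic integrand. ∎

**Lemma 3.** *Let $W=U+\nu$ be scalar, with $\nu\sim\mathcal N(0,1)$ independent of the random vector $(U,Y)$. Suppose $W$ is Gaussian and $Y\mid W=r$ is Gaussian for almost every $r$. Then $(U,Y)$ is Gaussian.*

*Proof.* By taking linear combinations, we may assume that $Y$ is scalar. The density $p(r)=\mathbb E\phi(r-U)$ of $W$ is Gaussian. Its entire extension therefore has no zeros and satisfies $|p(\zeta)|\ge p(r)$.

Apply Lemma 2 with $H=Y$ and $H=Y^2$, and divide by $p$. The conditional mean $m$ and variance $v$ of $Y$ extend to entire functions. For real $\omega$, the identity theorem gives

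$$\mathbb E[e^{\mathrm i\omega Y}\phi(\zeta-U)]=p(\zeta)\exp\big(\mathrm i\omega m(\zeta)-\tfrac12\omega^2v(\zeta)\big).$$

Taking absolute values and using (6), we obtain

$$\omega^2\,\mathrm{Re}\,v(\zeta)+2\omega\,\mathrm{Im}\,m(\zeta)+\tau^2\ge0\qquad\text{for all real }\omega.$$

Thus $\mathrm{Re}\,v\ge0$ on $\mathbb C$, and $v$ is constant by Liouville's theorem. The discriminant gives $(\mathrm{Im}\,m)^2\le v\tau^2$. A harmonic function of linear growth is affine, so $m$ is affine.

It follows that $(W,Y)$ is Gaussian. Dividing its characteristic function by that of $(\nu,0)$ shows that $(U,Y)$ is Gaussian. ∎

**Theorem 1 (restated).** *Compatibility forces $\mu$ to be Gaussian. For other $\mu$, and gains in a compact set $K$, the two priors stay a positive distance apart.*

*Proof Intuition.* Conditioning on the first latent variable leaves a problem of the same form with one fewer label. Lemma 3 lifts Gaussianity back through this step.

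*Proof.* We may take $G$ complete, since this only enlarges the model class. The first gain is a constant $\gamma$, and we translate $z_1$ so that $d_1=0$. Let $p_\gamma$ be the density of $z_1=\gamma u_1+\nu_1$. Let $\mu_{\gamma,r}$ be the law of $u_{>1}$ given $z_1=r$, defined by Bayes' formula. We use induction on $n$, with the case $n=0$ vacuous.

**Step 1 (Exact compatibility).** Given $z_1=r$, the law $\bar p$ is an averaged prior of the form (3) with label law $\mu_{\gamma,r}$. Likewise, $p_F$ becomes a flow of the form (2). If $p_F=\bar p$, these agree for almost every $r$, so $\mu_{\gamma,r}$ is Gaussian by induction. Under the flow, $z_1$ is Gaussian. Lemma 3 proves (a).

**Step 2 (Uniform gap).** Let $\delta_n(\mu)$ be the infimum of $\mathrm{TV}(p_F,\bar p)$ over models with gains in $K$. By data processing, $\delta_n$ is 1-Lipschitz in total variation. We show that $\delta_n(\mu)=0$ forces $\mu$ to be Gaussian.

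The average total variation between the conditionals of two laws is at most twice the total variation between the laws. Every model therefore satisfies

$$\int p_\gamma(r)\,\delta_{n-1}(\mu_{\gamma,r})\,dr\le2\,\mathrm{TV}(p_F,\bar p).$$

Choose models for which the right side tends to zero and the first gains converge to some $\gamma\in K$. By dominated convergence, $p_\gamma(r)$ and $\mu_{\gamma,r}$ are continuous in $(\gamma,r)$, the latter in total variation. Fatou's lemma gives $\delta_{n-1}(\mu_{\gamma,r})=0$ for almost every $r$, so these laws are Gaussian by induction. Also, $p_\gamma$ is a weak limit of Gaussian laws, hence Gaussian. Lemma 3 applies again.

**Step 3 (Likelihood).** Let $\xi=0$, and let $t_1,t_2$ be the total variation distances from $P(x)$ to the images of $p_F$ and $\bar p$ under $g$. Since $g$ is injective, $t_1+t_2\ge\delta_n(\mu)$. Convexity of KL and Pinsker's inequality give $\Delta\ge2t_1^2+2t_2^2\ge\delta_n(\mu)^2$. ∎

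### A.3 Restatement and Proof of Theorem 2

We use two classical facts about entire functions of order at most two [Titchmarsh, 1939, Chapters 5 and 8].

- **Phragmén–Lindelöf.** Such a function is bounded on a sector of opening less than $\pi/2$ if it is bounded on the two sides.
- **Hadamard.** If two such functions are not identically zero and have the same zeros with multiplicity, their quotient is the exponential of a polynomial of degree at most two.

**Theorem 2 (restated).** *If $(X,Y)$ has an independent nondegenerate Gaussian summand and $Y=m(X)+s(X)N$, with $N$ independent of $X$ and of finite variance, then $s$ is constant and $m$ is affine.*

*Proof Intuition.* The measurement error lets us evaluate the model at complex values of $X$. A nonconstant scale would rotate the density of $N$ through the complex plane and make it bounded there. A nonlinear mean would violate (6).

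*Proof.* **Step 1 (Reduction to a line).** Absorb part of $\nu$ into $V$ and rescale, so that $\nu\sim\mathcal N(0,I)$. Standardize $N$, which is nondegenerate because $(X,Y)$ has a density. Then $m$ and $s^2$ are the conditional mean and variance of $Y$, and it suffices to prove the claim for them.

Write $V=(U,U')$. The densities of $X$ and $(X,Y)$ are

$$p(r)=\mathbb E\phi(r-U),\qquad F(r,y)=\mathbb E[\phi(r-U)\phi(y-U')].$$

By Lemma 2, $m$ and $s^2\ge1$ have real-analytic versions. The continuous function $s(r)F(r,m(r)+s(r)y)/p(r)$ is a density of $N$ for almost every $r$. It is therefore a single function $f(y)$ for all $r$, and

$$F(r,y)=\frac{p(r)}{s(r)}\,f\!\left(\frac{y-m(r)}{s(r)}\right). \tag{7}$$

Fixing $r$ and applying (6) in $y$ shows that $f$ is entire of order at most two.

Along any line in $\mathbb R^q$, the factor $\phi(r-U)$ is a one-dimensional Gaussian kernel times a bounded positive random weight. Reweighting the law of $V$ by this weight preserves (7) on the line. A function that is constant, or affine, on every line is so globally. We may thus assume $q=1$. By Lemma 2, $m$ and $v=s^2$ are then meromorphic on $\mathbb C$, with poles only at zeros of $p$.

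**Step 2 (The scale is constant).** Let $\Omega$ be $\mathbb C$ minus the discrete set of zeros of $p$ and $v$. Continue (7) along paths in $\Omega$. At each $\zeta\in\Omega$, it holds for all real $y$, with $s(\zeta)$ a square root of $v(\zeta)$. Since $|F(\zeta,y)|\le e^{\tau^2/2}$, the function $f$ is bounded on a line of direction $-\frac12\arg v(\zeta)$ modulo $\pi$.

Suppose $v$ is not constant. Then $v(\Omega)$ is dense, since otherwise some $1/(v-v_0)$ would extend to a bounded entire function. So $f$ is bounded on three lines with directions close to $0$, $\pi/3$ and $2\pi/3$.

Each pair of these lines bounds two sectors of opening less than $\pi/2$, and the six sectors cover the plane outside a bounded set. By Phragmén–Lindelöf, $f$ is bounded on $\mathbb C$, hence constant. This is impossible for a density.

**Step 3 (The mean is at most quadratic).** Choose $\omega>0$ so small that $\chi_\pm=\mathbb E e^{\pm\mathrm i\omega sN}$ are nonzero. Away from the zeros of $p$,

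$$H_\pm(\zeta):=\mathbb E[e^{\pm\mathrm i\omega Y}\phi(\zeta-U)]=\chi_\pm\,p(\zeta)\,e^{\pm\mathrm i\omega m(\zeta)}. \tag{8}$$

A pole of $m$ would be an essential singularity of the meromorphic function $H_+/p$. So $m$ is entire, and $H_+$ and $p$ have the same zeros. Both have order at most two by (6). Hadamard's theorem gives $m(\zeta)=m_2\zeta^2+m_1\zeta+m_0$, with real coefficients.

**Step 4 (The quadratic term vanishes).** We have $\mathrm{Im}\,m(\zeta)=(2m_2r+m_1)\tau$. Applying (6) to (8) with the appropriate sign yields

$$\log|p(\zeta)|\le\log p(r)+C+\tfrac12\tau^2-\omega\,|2m_2r+m_1|\,|\tau|.$$

Suppose $m_2\ne0$, and let $\Theta$ be uniform on $[0,2\pi]$. Average the subharmonic function $\log|p|$ over the unit circle centered at a real $r$. For constants $c>0$ and $C'$, this gives

$$\log p(r)\le\mathbb E\log p(r+\cos\Theta)+C'-c|r|.$$

Iterate along the random walk $r_k=r+\cos\Theta_1+\dots+\cos\Theta_k$. Since $\mathbb E|r_k|\ge|r|$ and $p\le1$ on $\mathbb R$, we get $\log p(r)\le k(C'-c|r|)$ for every $k$. For large $|r|$ this contradicts $p(r)>0$. ∎

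*Proof of Corollary 1.* Under the prior, $w=\Gamma u+\nu$. Under the flow, $w_i=(b_i-d_i)+e^{a_i}\epsilon_i$, where the coefficients are functions of $w_{<i}$. Apply Theorem 2 to each pair $(w_{<i},w_i)$. We obtain a unit lower triangular matrix $R$ such that $Rw$ has independent coordinates.

If $u$ is bounded, then for every vector $\theta$,

$$\lim_{\lambda\to\infty}\lambda^{-2}\log\mathbb E\,e^{\lambda\theta^\top Rw}=\tfrac12\theta^\top RR^\top\theta.$$

By independence, the left side is a sum of functions of the separate $\theta_i$. Thus $RR^\top$ is diagonal, which forces $R=I$. So $w$ has independent coordinates, and dividing characteristic functions shows that $u$ does too. ∎

### A.4 Restatement and Proof of Theorem 3

For Gaussian labels and constant gains, define the unit lower triangular matrix $R$ by $(Rw)_k=w_k-\mathbb E[w_k\mid w_{<k}]$. Its rows give the innovations of $w$. For each vertex $j$, consider the following linear system in $t\in\mathbb R^n$:

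$$t_j=1,\qquad t_k=(Rt)_k=0\quad\text{for all }k\notin\overline{\mathrm{ch}}_j. \tag{9}$$

**Lemma 4.** *A choice of offsets is compatible with some flow on $G$ if and only if, for every $j$, the vector $t=\partial w/\partial z_j$ solves (9) almost everywhere. An exact fit exists if and only if (9) is solvable for every $j$.*

*Proof.* The vectors $z_{<k}$ and $w_{<k}$ determine each other. Under $\bar p$, the law of $z_k$ given $z_{<k}$ is therefore Gaussian, with constant variance and mean $z_k-(Rw(z))_k$. These conditionals define a flow on $G$ exactly when each mean depends only on $z_{\mathrm{pa}_k}$. For locally Lipschitz functions, this says that the other partial derivatives vanish almost everywhere, which is the condition on $Rt$. The conditions on $t$ itself hold for all offsets.

Conversely, solutions $t^{(j)}$ define compatible linear offsets $d_i=-\sum_{j\in\mathrm{pa}_i}t^{(j)}_iz_j$. Lemma 1 gives the statement about exact fits. ∎

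**Lemma 5.** *Suppose $G$ has no induced fork. For a non-sink $a$, let $a^+$ be its smallest child.*

1. *The descendants of $a$ are exactly $a^+,a^{++},\dots$. If $a\to k$, every term of this sequence before $k$ is a parent of $k$.*
2. *For each vertex $r$, the set $\{1,\dots,r\}\setminus\overline{\mathrm{an}}_r$ is closed under taking ancestors. The variables $u,w,z$ on it are therefore independent of those on $\overline{\mathrm{an}}_r$.*

*Proof.* Any other child of $a$ is adjacent to $a^+$, hence is a child of $a^+$. Iterating proves the first claim. If $l\le r$ has an ancestor in $\overline{\mathrm{an}}_r$, then $l$ and $r$ lie on one directed path, so $l\in\overline{\mathrm{an}}_r$. ∎

**Lemma 6.** *If $G$ has no induced fork or paw, the solutions of (9) are in bijection with $\ker A^{(j)}$.*

*Proof.* **Step 1 (Ordering).** By Lemma 5, $(Rw)_k=w_k-\mathbb E[w_k\mid w_{\mathrm{an}_k}]$, which does not depend on the topological numbering. Renumber so that the descendants of $j$ are $j+1,\dots,n$. Then $a^+=a+1$ for $j\le a<n$.

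Split $\mathrm{ch}_j$ into maximal runs of consecutive vertices. If $j$ has children, the first run starts at $j+1$. Each run $I=[l,r]$ is followed by a maximal interval $J$ of non-children, which is empty if $r=n$.

**Step 2 (Separation).** We claim that if $k\in J$ has a parent $a\in\overline{\mathrm{an}}_r$, then $a\in I$.

By Lemma 5, the path $a,a^+,\dots,r$ consists of parents of $k$. Its last vertex is a child of $j$. Suppose $p\to c$ is a step of this path and $j\to c$. We have $p\ne j$, since $j\not\to k$. We cannot have $p\to j$, since $j\leftarrow p\to k$ would be an induced fork. If $j$ and $p$ were nonadjacent, then $j,p,c,k$ would induce a paw. Hence $j\to p$.

Moving backward, the whole path consists of children of $j$. They are consecutive and end at $r$, so they lie in $I$.

It follows that, apart from zero rows, $A^{(j)}$ is block diagonal with blocks $A_{JI}$.

**Step 3 (Solving run by run).** We must take $t_{<j}=0$ and $t_j=1$, and then $(Rt)_{<j}=0$. Suppose $t_{<l}$ has been chosen, and let

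$$h=\mathbb E[u\mid w_{\le r}=t_{\le r}].$$

The map $t_I\mapsto h_I$ is affine. Its linear part is $C\Gamma_I(\Gamma_IC\Gamma_I+\mathrm{Id})^{-1}$, where $C=\mathrm{Cov}(u_I\mid w_{<l})$ is positive definite. The map is therefore a bijection.

For $a\le r$ outside $\overline{\mathrm{an}}_r$, we have $h_a=0$. Indeed, those vertices form an independent block by Lemma 5, and $t$ vanishes on it. For $k\in J$, the noise $\eta_k$ is independent of $w_{\le r}$. Equation (1) and Step 2 now give

$$h_J=A_{JI}h_I+A_{JJ}h_J.$$

The innovations on $J$ are an invertible linear function of $w_J-\mathbb E[w_J\mid w_{\le r}]$. Since (9) requires $t_J=0$, we have $(Rt)_J=0$ exactly when $h_J=0$. As $A_{JJ}$ is strictly triangular, this is equivalent to $A_{JI}h_I=0$.

Thus a solution amounts to one free choice of $h_I\in\ker A_{JI}$ for each run. ∎

**Theorem 3 (restated).** *Exact fits always exist for constant gains iff there is no induced fork or paw, and for arbitrary gains iff there is no induced fork or chain. Two vertices with a common parent and no directed path between them generically prevent an exact fit.*

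*Proof Intuition.* Changing $z_j$ changes the predictions of later labels. The offsets of its children must cancel that change at every non-child. Each forbidden pattern allows a change that they cannot cancel.

*Proof.* In the examples below, all $\eta_i$ have variance one, unlisted edge weights are zero, and unlisted gains are one.

**Step 1 (Part (a)).** Sufficiency follows from Lemmas 4 and 6.

For an induced fork $j\leftarrow p\to k$ with $j<k$, take $A_{jp}=A_{kp}=1$. Then $\mathbb E[w_k\mid w_{<k}]=(2w_p+w_j)/5$. System (9) requires $t_j=1$ and $t_p=t_k=0$, so $(Rt)_k=-1/5\ne0$.

For an induced paw, take $u_c=u_j+u_p+\eta_c$ and $u_k=u_c-4u_p+\eta_k$. Given $(w_j,w_p)$, the variance of $u_c$ is $2$ and its covariance with $u_p$ is $1/2$. So $w_k$ and $w_c$ are conditionally uncorrelated, and $\mathbb E[w_k\mid w_{<k}]=(w_j-3w_p)/2$. Again $t_j=1$ and $t_p=t_k=0$, so $(Rt)_k=-1/2\ne0$.

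**Step 2 (Part (b)).** By (5), the law of $u$ given $z_{<k}$ is Gaussian for arbitrary gains. Its precision matrix is that of $\mu$, with $\gamma_l^2$ added to the $l$th diagonal entry for each $l<k$. Hence $z_k$ given $z_{<k}$ is Gaussian, with locally Lipschitz mean and log-variance.

Without an induced fork, Lemma 5 shows that this law depends only on $z_{\mathrm{an}_k}$. Without an induced chain, $\mathrm{an}_k=\mathrm{pa}_k$. So the generating prior is itself compatible with a flow on $G$.

Conversely, Step 1 handles a fork. For an induced chain $j\to c\to k$, take $A_{kc}=1$, zero offsets and $\gamma_c=e^{z_j}$. By Lemma 1, any exact fit has $\gamma_c=e^{w_j}$ and all other gains equal to one. In that fit,

$$\mathrm{Var}(z_k\mid z_{<k})=2+\frac1{1+e^{2w_j}}.$$

This varies with $z_j$, although $j\notin\mathrm{pa}_k$, which is a contradiction.

**Step 3 (Part (c)).** Call the two vertices $j,k$, and put $Q=\mathrm{an}_j\cup\mathrm{an}_k$. Under any flow on $G$, the variables $z_j$ and $z_k$ are independent given $z_Q$. Since $z_Q$ and $w_Q$ determine each other, an exact fit requires $\mathrm{Cov}(w_j,w_k\mid w_Q)=0$. This covariance is a rational function of the parameters. It equals $1/2$ in the fork example, so it vanishes only on a null set. ∎

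### A.5 Proof of Theorem 4

By Lemma 1, all exact fits share the same constant gains and the same readings. By Lemma 4, $\partial w/\partial z_j$ solves (9) almost everywhere. All these systems are solvable by Lemma 6, so every solution occurs in some exact fit. The solution for $j$ is unique exactly when $\ker A^{(j)}=0$. This proves (a).

Under the hypothesis of (b), each $d_l$ with $l\in\overline{\mathrm{an}}_i$ is affine with determined slopes. Solving $z_l=w_l+d_l$ recursively determines $z_i$ up to a constant.

For (c), put $\hat u_i=\mathbb E[u_i\mid w_{\overline{\mathrm{an}}_i}]$. Distinct parents have disjoint ancestor sets, so

$$\bar u_i:=\mathbb E[u_i\mid w_{\mathrm{an}_i}]=\sum_{j\in\mathrm{pa}_i}A_{ij}\hat u_j,\qquad \hat u_i=\bar u_i+\kappa_i(w_i-\gamma_i\bar u_i).$$

Since $(1-\kappa_i\gamma_i)/\kappa_i=1/(\gamma_iv_i)$, the variables $z_i=\hat u_i/\kappa_i$ satisfy (4). The innovation $w_i-\gamma_i\bar u_i$ depends only on $z_i$ and $z_{\mathrm{pa}_i}$, so these offsets give an exact fit.

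Finally, let $i$ be a non-sink and $j\in\mathrm{an}_i$. The only child $c$ of $j$ has a child $k$, and $A_{kc}\ne0$. The single column of $A^{(j)}$ is therefore nonzero, and (b) gives uniqueness. ∎
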